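# Learning a Bounded Diffusion Kernel for Graph Scattering: The Sample Cost Is Scale-Free with One Head and Can Be Exponential with Two

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph scattering networks need few labelled examples because their filters are fixed. We determine how much data it costs to learn their diffusion kernel. We assume that attention affinities and gates lie in a fixed interval $[\kappa,1]$, that diffusion is lazy or continuous in time, and that signals have bounded degree-weighted mean square. For one symmetric attention head, drawn from any class of worst-case Rademacher complexity $r$, the whole scattering representation has complexity between $cr$ and $Cr\log^3(e/r)$. The constants depend only on $\kappa$, so graph size, spectral gap, number of scales and depth do not enter. Averaging two normalized heads can destroy this property. Training one gate vector of norm at most one, in unrestricted dimension, can then require $\Omega(2^J)$ examples with $J$ scales. This is optimal up to powers of $J$ at fixed depth. Averaging the heads before normalization restores the single-head guarantee.

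## 1 Introduction

A scattering transform alternates wavelet filters with a pointwise nonlinearity and averages the results (Mallat (2012)). On graphs, the wavelets are commonly differences of dyadic powers of a diffusion operator (Coifman & Maggioni (2006); Gama et al. (2019a); Gao et al. (2019)). Only the final classifier is trained. Its margin bounds therefore depend on the norm of the representation, however large the graph and however long the diffusion.

The paper *Graph Scattering Networks with Adaptive Diffusion Kernel*, cited below as AGSN, learns the diffusion operator with symmetric attention and averages several heads. Its authors argue that this adds little complexity, since all wavelets share one kernel, and they report their clearest gains on small training sets. Their theory concerns stability and leaves the statistical question open: does scattering remain a small-sample method once its kernel is learned?

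A parameter count does not answer this. With $J$ scales and $m$ layers, the learned operator is applied up to $m2^J$ times, and each application evaluates attention on every edge. Bounds that proceed step by step grow with the number of applications. Vector contraction inequalities grow with the number of edges.

We answer the question for bounded attention, lazy or continuous diffusion, and normalized signals, as defined in Section 3. All complexities are worst-case over graphs and node descriptors.

- **One head.** For every attention class and every sample size, the network has the same Rademacher complexity as the scalar attention function itself, up to a logarithmic factor (Theorem 4.3). Nothing depends on the graph, on $J$ or on $m$.
- **Two heads.** In the architecture of AGSN, the complexity can be larger by a factor $2^{J/2}$. At fixed depth this is the worst possible up to logarithmic factors (Theorem 4.4). Even with one trainable scalar, the number of examples needed is unbounded in $J$.

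Two new tools give the upper bounds. The first is a stability theorem that measures kernel perturbations in mean square. The second turns such stability into a contraction inequality with no dependence on the number of edges.

Section 2 collects background and Section 3 defines the model. Section 4 states the results, and Section 5 compares them with earlier work. The appendix contains the proofs.

## 2 Preliminaries

**Rademacher complexity:** For a nonempty class $\mathcal C$ of functions with values in $\mathbb R$ or a Hilbert space, put

$$\mathfrak R_N(\mathcal C)=\sup_{z_1,\dots,z_N}\frac1N\,\mathbb E\sup_{f\in\mathcal C}\Big\|\sum_{i=1}^N\varepsilon_if(z_i)\Big\|,$$

where the $\varepsilon_i$ are independent uniform signs. By Jensen's inequality, $N\mathfrak R_N$ is nondecreasing in $N$.

**Finite-dimensional contraction:** Let $\mathcal C$ be $\mathbb R^k$-valued with coordinate classes $\mathcal C_i$, and let $\varphi$ be bounded, real and Lipschitz. The inequality of Maurer (2016), applied to $\pm\varphi$, gives

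$$\mathfrak R_N(\varphi\circ\mathcal C)\le 3\operatorname{Lip}(\varphi)\sum_{i=1}^k\mathfrak R_N(\mathcal C_i)+\|\varphi\|_\infty N^{-1/2}.\tag{1}$$

**Shattering:** A real class $\gamma$-shatters $z_1,\dots,z_D$ if there are levels $b_i$ such that every sign pattern $(s_i)$ has a function $f$ in the class with $s_i(f(z_i)-b_i)\ge\gamma/2$ for all $i$. The supremum of such $D$ is $\operatorname{fat}_\gamma$. Repeating each of $D\le N$ shattered points $\lfloor N/D\rfloor$ times and using Khintchine's inequality gives

$$\mathfrak R_N(\mathcal C)\ge\frac\gamma4\min\Big\{1,\sqrt{\operatorname{fat}_\gamma(\mathcal C)/N}\Big\}.\tag{2}$$

We use the following consequence of Rudelson & Vershynin (2006, Theorem 4.4), whose constants are universal. Suppose $\mathcal C$ is bounded by 1, $0<\gamma<1/2$, and $\max\{1,\operatorname{fat}_{c\gamma}(\mathcal C)\}\le v\le n$. Then its covering number in the maximum norm on any $n$ points satisfies

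$$\log\mathcal N_\infty(\mathcal C,\gamma)\le Cv\log^2\frac{en}{v\gamma}.\tag{3}$$

**Maximal inequality:** Every Markov semigroup $(T_t)$ that is self-adjoint on a weighted space $\ell^2(M)$ satisfies

$$\big\|\sup_{t>0}|T_tf|\big\|_{\ell^2(M)}\le C\|f\|_{\ell^2(M)},\tag{4}$$

with a universal constant (Stein (1970), Chapter III).

## 3 Adaptive Graph Scattering Transform

### 3.1 Adaptive diffusion kernels

An *instance* $X=(G,g,x)$ consists of a finite simple graph $G=(V,E)$ without isolated nodes, descriptors $g_u$ from a set $\mathcal G$, and a signal $x\in\mathbb R^V$. Write $n=|V|$, $d_u$ for the degrees and $\bar d$ for their mean. We always require

$$\|x\|_G^2:=\frac1n\sum_u\frac{\bar d}{d_u}x_u^2\le1.$$

On a regular graph, this is the mean square of $x$. Cauchy–Schwarz gives $\|x\|_1\le n$.

Let $\mathcal Z$ be the disjoint union of $\mathcal G$ and the set of unordered pairs from $\mathcal G$, with repetition allowed. Fix $0<\kappa<1$. A *head* is any function $h:\mathcal Z\to[\kappa,1]$. We write $h(uv)=h(\{g_u,g_v\})$ for the *affinity* of an edge and $h(u)=h(g_u)$ for the *gate* of a node. The head defines a column-stochastic matrix with entries

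$$P_h(v,u)=h(u)\frac{h(uv)}{\sum_{w\sim u}h(uw)}\quad(v\sim u),\qquad P_h(u,u)=1-h(u),$$

and zeros elsewhere. For $k_1>0$ and $0<k_2<1$, the heads of AGSN are

$$h(uv)=e^{k_1(\cos(W(g_u),W(g_v))-1)},\qquad h(u)=\frac{k_2}2+\frac{1-k_2}{1+e^{-\langle W(g_u),\alpha\rangle}}.\tag{5}$$

Here $W$ is an embedding, $\alpha$ is a vector, and $\cos$ is cosine similarity, taken as zero if either vector vanishes. These heads satisfy our assumption with $\kappa=\min\{e^{-2k_1},k_2/2\}$.

With $H$ heads, we regard $h=(h_1,\dots,h_H)$ as one function on $\mathcal Z_H=\{1,\dots,H\}\times\mathcal Z$. Following AGSN, we set $P_h=H^{-1}\sum_iP_{h_i}$.

### 3.2 Wavelets and scattering

The diffusion operator is $A=a(I-P_h)$, where either $a(\lambda)=e^{-\lambda}$ or

$$a(\lambda)=(1-\tau\lambda)^q,\qquad q\in\mathbb N,\quad 0<\tau\le\tfrac12,\quad\tfrac12\le q\tau\le1.$$

This includes the lazy walk $(I+P_h)/2$ and the Euler scheme with step $1/4$ used in the experiments of AGSN. In every case $A$ is column-stochastic, with diagonal entries at least $1/4$.

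Fix integers $J,m\ge1$. The wavelets are $\psi_0=I-A$ and $\psi_j=A^{2^{j-1}}-A^{2^j}$ for $1\le j\le J$. Let $\rho$ be the modulus or ReLU, and let $Ux=n^{-1}\sum_ux_u$. The representation, measured in the Euclidean norm, is

$$\Phi_h(X)=\big(U\rho\psi_{j_k}\cdots\rho\psi_{j_1}x\big)_{0\le k\le m,\ 0\le j_1,\dots,j_k\le J}.$$

For a nonempty class $\mathcal F\subseteq[\kappa,1]^{\mathcal Z_H}$, put $\Phi_{\mathcal F}=\{\Phi_h:h\in\mathcal F\}$. Its complexity $\mathfrak R_N(\Phi_{\mathcal F})$ is a supremum over instances of all sizes. Unless stated otherwise, **the positive constants $c,C$ depend only on $\kappa$.**

## 4 Sample Complexity of Adaptive Diffusion Kernels

### 4.1 Stability analysis

A bound in terms of the largest change of an edge weight leads to covering the attention class on all edges at once, and such covers grow with the graph. We prove a stronger bound.

**Theorem 4.1** *For every instance $X$ and every $h\in[\kappa,1]^{\mathcal Z_H}$, there is a finitely supported probability measure $\mu_{h,X}$ on $\mathcal Z_H$ such that*

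$$\|\Phi_h(X)\|\le\Lambda,\qquad\|\Phi_h(X)-\Phi_{h'}(X)\|\le\Lambda\|h-h'\|_{L^2(\mu_{h,X})}\quad\text{for all }h'\in[\kappa,1]^{\mathcal Z_H}.\tag{6}$$

*One may take:*

*(i) $\Lambda=C$ when $H=1$;*

*(ii) $\Lambda=Cm(4J+4)^{(m-1)/2}2^{J/2}$ for every $H$.*

See Appendices A.1 and A.2. The measure is chosen before the perturbation, which need not be small. For example, suppose each value of a single head is corrupted within $[\kappa,1]$ with probability at most $p$. The expected squared change of the representation is then at most $Cp$.

### 4.2 A contraction principle

The measure in (6) moves with $h$, so no single cover of $\mathcal F$ in $L^2(\mu)$ suffices. The next result overcomes this and uses nothing about graphs.

**Theorem 4.2** *Let $(\Phi_h)$ be any family of Hilbert-valued maps, indexed by all functions $h$ from a set into $[\kappa,1]$. Suppose (6) holds for every $h$ and every input $X$. Then every class $\mathcal F$ of such functions satisfies*

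$$\mathfrak R_N(\Phi_{\mathcal F})\le C\Lambda\,r\log^3(e/r),\qquad r=\mathfrak R_N(\mathcal F).$$

The proof, in Appendix A.3, identifies $h$ by successive guesses. Each wrong guess uses up a nearly disjoint part of the measure attached to $h$, which limits the number of guesses.

### 4.3 One head

**Theorem 4.3** *In the model of Section 3 with $H=1$, let $\mathcal F$ be any class of heads. For all $N,J,m\ge1$, with $r=\mathfrak R_N(\mathcal F)$,*

$$c\,r\ \le\ \mathfrak R_N(\Phi_{\mathcal F})\ \le\ C\,r\log^3(e/r).$$

*In particular, as $N\to\infty$, the network complexity tends to zero uniformly in $J$ and $m$ if and only if $\mathfrak R_N(\mathcal F)\to0$.*

The upper bound combines Theorems 4.1(i) and 4.2. The lower bound already holds on triangles and is proved in Appendix A.4.

**Generalization:** Consider $N$ independent labelled instances from any distribution, and fix a margin $\gamma>0$. Under the usual measurability conventions, the standard margin bound (Koltchinskii & Panchenko (2002)) gives the following with probability at least $1-\delta$. For all $h\in\mathcal F$, $\|w\|\le1$ and $|b|\le1$, the classifier $\operatorname{sign}(\langle w,\Phi_h\rangle-b)$ satisfies

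$$\operatorname{err}\le\widehat{\operatorname{err}}_\gamma+\frac{C\,r\log^3(e/r)}\gamma+\sqrt{\frac{\log(1/\delta)}{2N}}.\tag{7}$$

Here $\widehat{\operatorname{err}}_\gamma$ is the fraction of training examples with margin at most $\gamma$.

**Examples:** Suppose $W$ in (5) is linear and the head has $p$ unrestricted parameters. Comparing a value of $h$ with a threshold takes a bounded number of polynomial tests of degree at most four. The pseudo-dimension is therefore $O(p)$ (Goldberg & Jerrum (1995)), and $r\le C\sqrt{p/N}$. If instead $W$ is fixed and bounded and $\|\alpha\|\le1$, then (1) gives $r=O(N^{-1/2})$ in any dimension.

### 4.4 Several heads

Each head is self-adjoint for its own weighted inner product, but an average of heads can have a drift. A long diffusion can detect even a very small drift.

To make this precise, take descriptors $g=(s_1,s_2,\xi)$, where $s_1,s_2\in\{-1,1\}$ and $\xi$ is a unit vector in $\ell^2$. Define two heads by (5), with

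$$W_i(g)=(s_i,\xi),\qquad\alpha_1=(0,\theta),\qquad\alpha_2=(0,-\theta).$$

Let $\mathcal F_*$ be the class obtained as $\theta$ ranges over the unit ball. Only the gates are trained, and (1) gives $\mathfrak R_N(\mathcal F_*)\le CN^{-1/2}$.

**Theorem 4.4** *In the model of Section 3, the following hold. In (ii) and (iii), the constants depend on $k_1,k_2$, and $J\ge C$.*

*(i) For every $H$ and every class $\mathcal F$, with $r=\mathfrak R_N(\mathcal F)$,*

$$\mathfrak R_N(\Phi_{\mathcal F})\le Cm(4J+4)^{(m-1)/2}\,2^{J/2}\,r\log^3(e/r).$$

*(ii) There are $D\ge c2^J$ instances, each a cycle with at most $C2^{J/2}$ nodes, with the following property. For every binary labelling, some member of $\mathcal F_*$ has $U\rho\psi_Jx\ge0.4$ on the positive instances and $U\rho\psi_Jx\le0.2$ on the negative ones. Consequently,*

$$\mathfrak R_N(\Phi_{\mathcal F_*})\ge c\min\{1,\sqrt{2^J/N}\}.$$

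*(iii) The one-parameter subclass $\theta\in\{\vartheta e_1:0\le\vartheta\le1\}$ realizes all labellings of at least $J/12-C$ cycles, of varying lengths, with the same thresholds.*

Part (i) combines Theorems 4.1(ii) and 4.2. The other parts are proved in Appendix A.5.

The lower bound applies to every learning algorithm. Draw instances uniformly from those in (ii), with a uniformly random labelling. After at most $D/2$ examples, at least half of the labels are unseen. Some labelling therefore forces expected error at least $1/4$, although the model realizes it with margin $0.1$. Conversely, by (i), $2^JJ^{O(1)}$ examples suffice for $\mathcal F_*$ at fixed depth, margin and accuracy.

**Averaging before normalization:** The function $\bar h=H^{-1}\sum_ih_i$ is a single head. By the triangle inequality, the class of these averages has complexity at most $\mathfrak R_N(\mathcal F)$. Replacing $H^{-1}\sum_iP_{h_i}$ by $P_{\bar h}$ thus keeps all parameters and gives (7) for any number of heads. The modified model can no longer represent the drift used in (ii).

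## 5 Related Works

Stability of graph scattering has been studied in diffusion distance (Gama et al. (2019a); AGSN), under relative perturbations (Gama et al. (2019b)), and on measure spaces (Chew et al. (2022)). These bounds measure the perturbation in operator norm. Tong et al. (2024) learn the scales while keeping the kernel fixed.

Generalization bounds for message passing, such as those of Garg et al. (2020) and Liao et al. (2021), depend on the number of propagation steps. Wang et al. (2026) give transductive bounds for two-layer graph attention. Balcan & Sharma (2021) study learning the graph for label propagation. Du et al. (2025) show that one propagation parameter can have pseudo-dimension $\Theta(\log n)$; that notion involves no margin, so their result is consistent with ours. To our knowledge, no earlier bound for learned diffusion covers arbitrary bounded attention classes uniformly in graph size, diffusion time and depth.

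Foster & Rakhlin (2019) prove a contraction inequality for $\ell^\infty$-Lipschitz functions of $k$ evaluations, with a factor $\sqrt k$ that is necessary in general. Theorem 4.2 removes this factor under the stronger hypothesis (6). Like them, we pass through fat-shattering dimensions, following Srebro et al. (2010). The guessing argument adapts the bound on decision-tree depth by certificate complexity times block sensitivity (Beals et al. (2001)). Taking the minimum of two weights comes from classical adversary bounds (Ambainis et al. (2018)).

The first-order operator in Appendix A.1 is a device used by Axelsson et al. (2006). The change of node masses there produces a paraproduct, which we estimate without geometric assumptions. Summing errors over layers follows Mallat (2012). Creating drift by mixing unbiased dynamics is Parrondo's effect (Harmer & Abbott (1999)).

## 6 Conclusions

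Under the assumptions of Section 3, learning a single-head scattering network costs essentially the same data as learning its attention function. This supports the small-data motivation of AGSN. The guarantee can fail when normalized heads are averaged, and it returns when they are averaged before normalization.

Our lower bounds choose node descriptors freely, so they make no claim about the topological descriptors or benchmarks used in AGSN. The best dependence on $\kappa$, and whether the logarithm in Theorem 4.3 is needed, remain open.

# A Appendix

Estimates on $a$ are uniform in $(\tau,q)$, so they also hold for $a(\lambda)=e^{-\lambda}$, with $q\tau$ read as 1.

In A.1 and A.2, $h$ is fixed and primes mark objects built from $h'$. For a quantity $Q$ depending on $h'$, write $Q\preceq t$ if

$$Q\le\int|h-h'|^2\,d\nu\quad\text{for all }h',$$

where $\nu$ is a nonnegative measure of mass at most $Ct$ that **does not depend on $h'$**. Such estimates can be summed and integrated. We construct $\nu$ on the nodes and edges, with one copy per head, and push it forward to $\mathcal Z_H$. The second inequality in (6) follows by normalizing $\nu$.

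## A.1 Proof for Theorem 4.1(i)

Let $\nabla:\mathbb R^V\to\mathbb R^E$ be a signed incidence matrix. Define diagonal matrices $K$ and $M$ by

$$K_e=h(e),\qquad M_u=\frac1{h(u)}\sum_{v\sim u}h(uv)\in[\kappa d_u,d_u/\kappa].$$

Put

$$L=\nabla^{\mathsf T}K\nabla,\qquad\mathcal E(f)=f^{\mathsf T}Lf,\qquad B=K^{1/2}\nabla M^{-1/2},\qquad S=B^{\mathsf T}B.$$

Then $I-P_h=LM^{-1}=M^{1/2}SM^{-1/2}$, so the spectrum of $S$ lies in $[0,2]$. Also $\psi_j=M^{1/2}\phi_j(S)M^{-1/2}$, where $\phi_0=1-a$ and $\phi_j=a^{2^{j-1}}-a^{2^j}$.

Define $\delta_e=|K'_e/K_e-1|$ and $\delta_u=|M'_u/M_u-1|$. With $\Delta=|h-h'|$,

$$\delta_e^2\le C\Delta(e)^2,\qquad\delta_u^2\le C\Big(\Delta(u)^2+\frac1{d_u}\sum_{v\sim u}\Delta(uv)^2\Big).$$

Thus $\delta\le C$, and every vector $F$ on $V\sqcup E$ that is independent of $h'$ satisfies

$$\|\delta F\|^2\preceq\|F\|^2.\tag{8}$$

In Steps 1–4, $x$ is any vector independent of $h'$, and $y=M^{-1/2}x$.

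**Step 1: factoring the wavelets.** Set

$$f_j=(M+2^jL)^{-1}x,\qquad F_j=2^{j/2}K^{1/2}\nabla f_j=2^{j/2}B(I+2^jS)^{-1}y.$$

The function $p(s)=s/(1+s)^2$ satisfies $\sum_{k\in\mathbb Z}p(2^ks)\le C$ for $s\ge0$. Hence

$$\sum_j\|F_j\|^2=\sum_j\langle y,p(2^jS)y\rangle\le C\|y\|^2.\tag{9}$$

Define an operator on $\mathbb R^V\oplus\mathbb R^E$ and entire functions $\chi_j$ by

$$\mathcal D=\begin{pmatrix}0&B^{\mathsf T}\\B&0\end{pmatrix},\qquad\chi_j(w)=\phi_j(w^2)\frac{1+2^jw^2}{2^{j/2}w}.$$

Since $F_j=2^{j/2}\mathcal D(I+2^j\mathcal D^2)^{-1}y$, we have

$$M^{-1/2}\psi_jx=\chi_j(\mathcal D)F_j.\tag{10}$$

**Step 2: a single scale.** We claim that, uniformly in $j$ and for $F$ independent of $h'$,

$$\|\chi_j(\mathcal D')\|\le C,\qquad\|(\chi_j(\mathcal D')-\chi_j(\mathcal D))F\|^2\preceq\|F\|^2.\tag{11}$$

For $|\lambda|\le3$ and $|\arg\lambda|\le\pi/6$, we have $|1-\tau\lambda|^2\le1-(\sqrt3-\frac32)\tau|\lambda|$. It follows that $|a(\lambda)|\le e^{-|\lambda|/20}$ and $|1-a(\lambda)^t|\le t|\lambda|$ for integers $t\ge1$. Therefore

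$$|\phi_j(\lambda)|\le C2^j|\lambda|e^{-2^j|\lambda|/40}\qquad(j\ge0).$$

Let $\Gamma$ be the positively oriented boundary of the two sectors $\{|w|\le\sqrt3,\ |\arg(\pm w)|\le\pi/12\}$. The last bound gives $\int_\Gamma|\chi_j(w)|\,|dw|/|w|\le C$.

The operator $\mathcal D$ is symmetric with norm at most $\sqrt2$. Thus $G_w=(I-\mathcal D/w)^{-1}$ has norm at most $C$ on $\Gamma\setminus\{0\}$, and

$$\chi_j(\mathcal D)=\frac1{2\pi i}\int_\Gamma\chi_j(w)G_w\,\frac{dw}w.$$

This is Cauchy's formula on the nonzero eigenspaces. On the kernel both sides vanish, because $\chi_j(w)/w$ is entire. The same facts hold for $\mathcal D'$, which proves the first claim.

Next, $\mathcal D'=\Theta\mathcal D\Theta$, where $\Theta=\operatorname{diag}((M/M')^{1/2},(K'/K)^{1/2})$. Entrywise, $|\Theta^{\pm1}-I|\le C\delta$. The identity $(I-\mathcal D'/w)\Theta^{-1}G_w=(\Theta^{-1}-\Theta)G_w+\Theta$ gives

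$$G'_w-G_w=(\Theta^{-1}-I)G_w-G'_w\big[(\Theta^{-1}-\Theta)G_w+\Theta-I\big].$$

Hence $\|(G'_w-G_w)F\|^2\le C(\|\delta G_wF\|^2+\|\delta F\|^2)\preceq\|F\|^2$ by (8). Cauchy–Schwarz in the contour integral proves the second claim.

**Step 3: changing the masses at all scales.** Put $\tilde f_j=(M'+2^jL)^{-1}x$. We show that

$$\sum_j2^j\mathcal E(\tilde f_j-f_j)\preceq\|y\|^2.\tag{12}$$

The operator $\tilde S=(M')^{-1}L$ is self-adjoint and nonnegative on $\ell^2(M')$. For $k\in\mathbb Z$, let

$$\tilde R_k=(I+2^k\tilde S)^{-1},\qquad Q_k=p(2^k\tilde S)=\tilde R_k-\tilde R_k^2.$$

With $b=M/M'-1$, we have $|b|\le C\delta$ and $\tilde f_j-f_j=\tilde R_j(bf_j)$. Therefore

$$2^j\mathcal E(\tilde f_j-f_j)=\langle bf_j,Q_j(bf_j)\rangle_{\ell^2(M')}.$$

For $s>0$, choosing $l$ with $2^ls\in[1,2)$ shows that $p(s)\le C\sum_{l\in\mathbb Z}2^{-|l|}p(2^ls)^2$. So (12) follows once we prove, for each $l\in\mathbb Z$,

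$$\sum_j\|Q_{j+l}(bf_j)\|_{\ell^2(M')}^2\preceq(1+|l|)\|y\|^2.\tag{13}$$

We first dominate $Q_k$ by a matrix independent of $h'$. Put

$$M^0=\kappa\operatorname{diag}(d_u),\qquad R_k=(M^0+2^kL)^{-1}M^0,\qquad T_k=\tfrac12(R_k+R_k^2).$$

The matrix $T_k$ is row-stochastic and reversible for $M^0$. We have $M^0\le M'\le\kappa^{-2}M^0$, and both $(M^0+2^kL)^{-1}$ and $(M'+2^kL)^{-1}$ have nonnegative entries. The resolvent identity then gives $0\le\tilde R_k\le\kappa^{-2}R_k$ entrywise. Thus $|Q_k(u,v)|\le CT_k(u,v)$.

Let $f^*=\max_j|f_j|$. Each $f_j$ is an average over $t$ of $e^{-tM^{-1}L}M^{-1}x$, so (4) gives

$$\|f^*\|_{\ell^2(M)}\le C\|y\|.\tag{14}$$

Suppose $f_j(u)\ne0$, and choose $\lambda\in2^{\mathbb Z}$ with $2\lambda\le|f_j(u)|<4\lambda$. For every $v$,

$$\big|f_j(v)-f_j(u)\mathbf 1_{f^*(v)>\lambda}\big|\le|f_j(v)-f_j(u)|.$$

This is an equality when $f^*(v)>\lambda$. Otherwise the left side is at most $\lambda$ and the right side is at least $\lambda$. Multiply by $|Q_k(u,v)b(v)|$, sum over $v$, and apply Jensen's inequality to obtain

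$$|Q_k(bf_j)(u)|^2\le32\sum_{\lambda\in2^{\mathbb Z}}\lambda^2|Q_k(b\mathbf 1_{f^*>\lambda})(u)|^2+C\sum_vT_k(u,v)b(v)^2|f_j(v)-f_j(u)|^2.$$

This also holds when $f_j(u)=0$, by the last term alone.

Set $k=j+l$, then sum over $j$ and over $u$ with weight $M'_u$. The spectral theorem gives $\sum_k\|Q_kf\|^2_{\ell^2(M')}\le C\|f\|^2_{\ell^2(M')}$. Also $\sum_\lambda\lambda^2\mathbf 1_{f^*>\lambda}\le2(f^*)^2$. The left side of (13) is therefore at most

$$C\sum_v\delta_v^2\Big[M_vf^*(v)^2+\sum_{j,u}M^0_uT_{j+l}(u,v)|f_j(v)-f_j(u)|^2\Big].\tag{15}$$

The bracket is independent of $h'$, so by (8) it remains to bound its sum over $v$. The first term is covered by (14). For the second, define

$$\mathcal V_k(f)=\sum_{u,v}M^0_uT_k(u,v)|f(u)-f(v)|^2=2\langle f,(I-T_k)f\rangle_{\ell^2(M^0)}.$$

This is a squared seminorm. The spectral theorem gives

$$\mathcal V_k(f)\le C\min\{\|f\|^2_{\ell^2(M)},\,2^k\mathcal E(f)\}.$$

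Write $f_j=M^{-1/2}(I+2^jS)^{-1}y$ and split $y$ at the spectral value $2^{-k}$ of $S$. Use the first bound on the upper part and the second on the lower part. This gives

$$\mathcal V_k(f_j)\le C\big\langle y,\min\{1,2^kS\}(I+2^jS)^{-2}y\big\rangle.$$

Finally, $\sum_j\min\{1,2^{j+l}s\}(1+2^js)^{-2}\le C(1+|l|)$ for all $s\ge0$. The bracket in (15) thus has total mass at most $C(1+|l|)\|y\|^2$. This proves (13) and (12).

**Step 4: changing the affinities.** The vector $z=f'_j-\tilde f_j$ solves $(M'+2^jL')z=2^j(L-L')\tilde f_j$. Pairing with $z$ and using Cauchy–Schwarz gives

$$\|(K')^{1/2}\nabla z\|\le C\|\delta K^{1/2}\nabla\tilde f_j\|.$$

Since $f'_j=f_j+(\tilde f_j-f_j)+z$ and $\delta\le C$, it follows that

$$\|F'_j-F_j\|^2\le C\big(\|\delta F_j\|^2+2^j\mathcal E(\tilde f_j-f_j)\big).$$

By (8), (9) and (12), $\sum_j\|F'_j-F_j\|^2\preceq\|y\|^2$. Now (10) gives

$$(M')^{-1/2}(\psi'_j-\psi_j)x=\chi_j(\mathcal D')(F'_j-F_j)+(\chi_j(\mathcal D')-\chi_j(\mathcal D))F_j+(I-\Theta)\chi_j(\mathcal D)F_j.$$

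Write $\Psi x=(\psi_jx)_j$ and $\|x\|_h=\|M^{-1/2}x\|$, with squares summed over families of vectors. Using (8), (9) and (11), we conclude that

$$\|(\Psi'-\Psi)x\|_{h'}^2\preceq\|x\|_h^2.\tag{16}$$

**Step 5: all layers.** On $[0,2]$ we have $0\le a\le1$. There, $0\le\phi_j\le1/4$ for $j\ge1$, and $\sum_{j\ge1}\phi_j\le a$. Hence $\sum_j\phi_j^2\le1-\frac34a$.

The matrix $a(S)$ has nonnegative entries and diagonal entries at least $1/4$. Consequently $\|\Psi z\|_h^2\le\frac{13}{16}\|z\|_h^2$ whenever $z\ge0$. The families $Y_k=(\rho\Psi)^kx$ are nonnegative for $k\ge1$, so

$$\|Y_k\|_h^2\le C(13/16)^k\|x\|_h^2.\tag{17}$$

Since $SM^{1/2}\mathbf 1=0$ and $\phi_j(0)=0$, every $z$ also satisfies

$$\|\Psi z\|_h^2+\frac{n^2}{\operatorname{tr}M}|Uz|^2\le\|z\|_h^2.\tag{18}$$

Telescoping gives $\|\Phi_h(X)\|^2\le n^{-2}(\operatorname{tr}M)\|x\|_h^2\le\kappa^{-2}$.

For the difference of two representations, put

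$$D_k=\|Y'_k-Y_k\|_{h'},\qquad o_k^2=\frac{n^2}{\operatorname{tr}M'}\|UY'_k-UY_k\|^2,\qquad e_k=\|(\Psi'-\Psi)Y_k\|_{h'}.$$

Since $\rho$ is 1-Lipschitz, (18) for $h'$ gives $o_k\le D_k$ and $D_{k+1}\le(D_k^2-o_k^2)^{1/2}+e_k$. Thus $(D_k^2+\sum_{i<k}o_i^2)^{1/2}$ starts at zero and increases by at most $e_k$ at step $k$. By (16) and (17),

$$\sum_{k\le m}o_k^2\le\Big(\sum_{k<m}e_k\Big)^2\le C\sum_{k<m}(1+k)^2e_k^2\preceq\|x\|_h^2.$$

As $n^{-2}\operatorname{tr}M'\le\bar d/(\kappa n)$, we obtain $\|\Phi_{h'}(X)-\Phi_h(X)\|^2\preceq\|x\|_G^2\le1$. ∎

## A.2 Proof for Theorem 4.1(ii)

Let $T=I-\tau(I-P_h)$ be one Euler step, and put

$$\Delta_u^2=\frac1H\sum_{i=1}^H\Big(|h_i-h'_i|^2(u)+\frac1{d_u}\sum_{v\sim u}|h_i-h'_i|^2(uv)\Big).$$

The definition of $P_h$ and Jensen's inequality give

$$d_u\sum_{v\sim u}|P_h(v,u)-P_{h'}(v,u)|^2+|P_h(u,u)-P_{h'}(u,u)|^2\le C\Delta_u^2.$$

Also $T'(v,u)\ge\tau\kappa^2/d_u$ for $v\sim u$, and $T'(u,u)\ge1/2$. Bounding relative entropy by chi-squared divergence yields

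$$\operatorname{KL}\big(T(\cdot,u)\,\|\,T'(\cdot,u)\big)\le C\tau\Delta_u^2.$$

Fix $z\ne0$ independent of $h'$, and run both chains for $qt$ steps from the distribution $|z|/\|z\|_1$. By the chain rule, the relative entropy of their path laws is at most $C\tau\sum_{s<qt}\mathbb E\Delta_{u_s}^2$. Here $(u_s)$ is the chain of $h$, so this quantity is $\preceq t$. Pinsker's inequality for the path laws, which include the starting node, gives

$$\|(A^t-(A')^t)z\|_1^2\preceq t\|z\|_1^2.$$

For continuous time, let $q=1/\tau\to\infty$ and take a convergent subsequence of the measures, which live on one finite set.

It follows that $\|(\psi_j-\psi'_j)z\|_1^2\preceq2^j\|z\|_1^2$. We also have $\|\psi_j\|_{1\to1}\le2$ and $\|x\|_1\le n$. Replace the filters one at a time, starting with the outermost, so that each difference acts on a vector independent of $h'$. The squared change of the coefficient indexed by $(j_1,\dots,j_k)$ is then $\preceq k4^{k-1}\sum_i2^{j_i}$. Summing over coefficients gives

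$$\|\Phi_h(X)-\Phi_{h'}(X)\|^2\preceq m^2(4J+4)^{m-1}2^J.$$

Finally, $\|\Phi_h(X)\|^2\le\sum_{k\le m}(4J+4)^k\le C(4J+4)^{m-1}2^J$. ∎

## A.3 Proof for Theorem 4.2

Normalize $\Lambda=1$. Khintchine's inequality gives $\kappa/\sqrt{2N}\le r\le1$.

**Lemma A.1** *There is $C_0$ with the following property. Let $\mu$ be a finitely supported probability measure, $C_0r\le\sigma\le1$ and $0<\eta\le1$. Then $\mathcal F$ has a partition into at most*

$$\exp\Big(CNr^2\sigma^{-2}\log^2\frac e{\sigma\eta}\Big)$$

*cells such that any $h,h'$ in one cell satisfy $\mu(|h-h'|>\sigma)\le\eta$.*

**Proof:** Let $c$ be the constant in (3). For $C_0$ large, (2) gives

$$\max\{1,\operatorname{fat}_{c\sigma/4}(\mathcal F)\}\le v:=CNr^2/\sigma^2.$$

Suppose $h_1,\dots,h_k\in\mathcal F$ satisfy $\mu(|h_i-h_j|>\sigma/2)>\eta/2$ for $i\ne j$. Put $s=v^{-1}\log k$, and assume $s\ge1$. Draw $\lceil4\eta^{-1}\log k\rceil$ independent points from $\mu$. By a union bound, with positive probability every pair differs by more than $\sigma/2$ at some drawn point. Applying (3) with $\gamma=\sigma/4$ gives $s\le C\log^2(Cs/(\sigma\eta))$. Hence $s\le C\log^2(e/(\sigma\eta))$, which also holds when $s<1$.

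Take a maximal such family. Assign each $h\in\mathcal F$ to a member $h_i$ with $\mu(|h-h_i|>\sigma/2)\le\eta/2$. The resulting cells have the required property. ∎

**Step 1: a symmetric estimate.** Fix inputs $X_1,\dots,X_N$, and put

$$\mu_h=\frac1N\sum_i\mu_{h,X_i},\qquad\operatorname{dist}(h,h')^2=\frac1N\sum_i\|\Phi_h(X_i)-\Phi_{h'}(X_i)\|^2.$$

Then $\operatorname{dist}(h,h')\le\|h-h'\|_{L^2(\mu_h)}\le1$. Let $h''$ equal $h'$ where $\mu_h\le\mu_{h'}$, and equal $h$ elsewhere. It need not lie in $\mathcal F$, but (6) applies to it. Estimate its distance to $h$ using $\mu_h$, and its distance to $h'$ using $\mu_{h'}$. Writing $\wedge$ for the pointwise minimum, we get

$$\operatorname{dist}(h,h')^2\le2\int|h-h'|^2\,d(\mu_h\wedge\mu_{h'}).\tag{19}$$

If $4C_0r>1$, the theorem follows from $\|\Phi_h\|\le1$. Otherwise fix $\epsilon\in[4C_0r,1]$. Let $\Sigma$ be the set of powers of two in $[\epsilon/4,1/2]$, and put $\ell=|\Sigma|\le C\log(e/\epsilon)$. For $0\le t\le1$,

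$$t^2\le\epsilon^2/4+4\sum_{\sigma\in\Sigma}\sigma^2\mathbf 1_{t>\sigma}.$$

By (19), whenever $\operatorname{dist}(h,h')>\epsilon$ there is $\sigma\in\Sigma$ such that

$$(\mu_h\wedge\mu_{h'})(|h-h'|>\sigma)\ge\eta_\sigma:=\frac{\epsilon^2}{16\ell\sigma^2}.\tag{20}$$

Note that $\eta_\sigma\le1$.

**Step 2: encoding by guesses.** Fix a representative of every nonempty subset of $\mathcal F$. Also fix one partition from Lemma A.1 for every choice of its parameters. To encode $h\in\mathcal F$, start with $\mathcal F_1=\mathcal F$. In round $t$:

1. Let $h_t$ be the representative of $\mathcal F_t$. Stop if $\operatorname{dist}(h,h_t)\le\epsilon$.
2. Record a scale $\sigma_t$ for which $h,h_t$ satisfy (20).
3. Record the cell containing $h$ in the partition for $(\mu_{h_t},\sigma_t,\eta_{\sigma_t}^2/8)$. Intersect this cell with $\mathcal F_t$ to obtain $\mathcal F_{t+1}$.

We claim that each scale $\sigma$ is recorded at most $2/\eta_\sigma$ times. For a round using $\sigma$, define

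$$B_t=\big\{(z,s):|h(z)-h_t(z)|>\sigma,\ \ 0\le s<\min\{\mu_h(z),\mu_{h_t}(z)\}\big\}.$$

Use counting measure in $z$ and Lebesgue measure in $s$. All these sets lie in $\{(z,s):0\le s<\mu_h(z)\}$, which has measure one. By (20), $|B_t|\ge\eta_\sigma$.

If $t<t'$ both use $\sigma$, then $h$ and $h_{t'}$ belong to the cell recorded in round $t$. Therefore

$$|B_t\cap B_{t'}|\le\mu_{h_t}(|h-h_{t'}|>\sigma)\le\eta_\sigma^2/8.$$

If there were $k=\lceil2/\eta_\sigma\rceil\le3/\eta_\sigma$ such rounds, their union would have measure at least

$$k\eta_\sigma-k^2\eta_\sigma^2/16\ge2-9/16>1.$$

This contradiction proves the claim, and shows that the procedure stops.

By Lemma A.1 and $Nr^2\ge c$, a round at scale $\sigma$ takes at most $CNr^2\sigma^{-2}\log^2(e/\epsilon)$ bits, including the name of the scale and a stopping flag. The record determines the final representative. The covering number of $(\mathcal F,\operatorname{dist})$ thus satisfies

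$$\log\mathcal N(\epsilon)\le C\sum_{\sigma\in\Sigma}\frac{Nr^2}{\eta_\sigma\sigma^2}\log^2\frac e\epsilon\le\frac{CNr^2}{\epsilon^2}\log^4\frac e\epsilon.\tag{21}$$

**Step 3: chaining.** Let $Z_h=N^{-1/2}\|\sum_i\varepsilon_i\Phi_h(X_i)\|$. Then $\mathbb EZ_h\le1$ and $|Z_h-Z_{h'}|\le\sqrt N\operatorname{dist}(h,h')$. By the Khintchine–Kahane inequality, $Z_h-Z_{h'}$ has subgaussian norm at most $C\operatorname{dist}(h,h')$. Dudley's chaining bound, stopped at $\epsilon_0=4C_0r$, and (21) give

$$\frac{\mathbb E\sup_{h\in\mathcal F}Z_h}{\sqrt N}\le\frac1{\sqrt N}+C\epsilon_0+Cr\int_{\epsilon_0}^1\log^2\frac e\epsilon\,\frac{d\epsilon}\epsilon\le Cr\log^3\frac er.\qquad∎$$

## A.4 Proof for the lower bound in Theorem 4.3

Put $R=\mathfrak R_N(\Phi_{\mathcal F})$. The coefficient $Ux$ for a constant signal shows that $R\ge cN^{-1/2}$. We recover $h$ from scattering on triangles with descriptors $(g_1,g_2,g_3)$.

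On a triangle, each off-diagonal entry of $A$ is at least $q\tau(1-\tau)^{q-1}\kappa^2/2\ge\kappa^2/16$. Take $x=e_u+se_v$, where $u\ne v$ and $s\in\{0,\kappa^2/16\}$. The vector $\psi_0x$ sums to zero and is nonpositive away from $u$. Hence

$$U\rho\psi_0x=\frac{c_\rho}3\big(\psi_0(u,u)+s\psi_0(u,v)\big),$$

where $c_\rho=1$ for ReLU and $c_\rho=2$ for the modulus. Each entry of $A$, as a function of $(g_1,g_2,g_3)$ indexed by $h$, therefore has complexity at most $CR$.

We next show that $P=P_h$ is a Lipschitz function of $A$. The possible matrices $P$ on a triangle lie in a compact set of irreducible aperiodic stochastic matrices, so the eigenvalues of $I-P$ lie in $[0,2-c]$. On this interval,

$$-\frac{da}{d\lambda}\ge\tfrac12(1-\lambda/2)^2\ge c.$$

By A.1, we can write $I-P=O\operatorname{diag}(\lambda_i)O^{-1}$ with $\|O^{\pm1}\|\le C$, and likewise for a second head. The entries of $O^{-1}(A-A')O'$ and $O^{-1}(P'-P)O'$ are, respectively,

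$$(a(\lambda_i)-a(\lambda'_k))(O^{-1}O')_{ik}\qquad\text{and}\qquad(\lambda_i-\lambda'_k)(O^{-1}O')_{ik}.$$

Thus $\|P-P'\|\le C\|A-A'\|$.

Write $l(g,g')=\log h(\{g,g'\})$. The quantities

$$h(g_1)=1-P(1,1),\qquad l(g_1,g_2)-l(g_1,g_3)=\log\frac{P(2,1)}{P(3,1)}$$

are bounded $C$-Lipschitz functions of the nine entries of $A$. By (1), their classes have complexity at most $CR$. For a fixed $g_0$,

$$l(g,g')=[l(g,g')-l(g,g_0)]+[l(g_0,g)-l(g_0,g_0)]+l(g_0,g_0).$$

The last term is a bounded constant function and contributes at most $CN^{-1/2}$. Applying (1) to the exponential bounds the complexity of the affinities by $CR$. Splitting any sample from $\mathcal Z$ into descriptors and pairs now gives $\mathfrak R_N(\mathcal F)\le CR$. ∎

## A.5 Proof for Theorem 4.4(ii) and (iii)

**The drift.** Take the cycle $\mathbb Z_n$ with $4\mid n$, and a unit vector $\xi$. Give node $u$ the descriptor $(s_1(u),s_2(u),(-1)^u\xi)$, where the signs have period four:

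$$s_1=(+,+,-,-),\qquad s_2=(+,-,-,+).$$

On the edge $\{u,u+1\}$, head 1 has cosine similarity $0$ for even $u$ and $-1$ for odd $u$. For head 2 these values are exchanged. Put

$$p=\frac1{1+e^{-k_1}},\qquad\eta=\frac{1-k_2}2\tanh\frac{\langle\theta,\xi\rangle}2.$$

At each node, one head has gate $\frac12+\eta$ and sends a fraction $p$ of its outgoing mass to the right. The other has gate $\frac12-\eta$ and sends a fraction $1-p$ to the right. Their average is

$$P(u,u)=\tfrac12,\qquad P(u\pm1,u)=\tfrac14\pm\tfrac\beta2,\qquad\beta=\frac{1-k_2}2\tanh\frac{k_1}2\tanh\frac{\langle\theta,\xi\rangle}2.\tag{22}$$

**Reading the drift.** Let $\omega=2\pi/n$, $x_u=\cos(\omega u)$ and $t=2^{J-1}$. Then $\|x\|_G^2=1/2$. The vector $(e^{i\omega u})_u$ is an eigenvector of $I-P$ with eigenvalue $\sin^2(\omega/2)+i\beta\sin\omega$. For small $\omega$, its eigenvalue under $A^t$ is

$$\zeta=\exp\big(-i\varphi+O(\omega^2t)\big),\qquad\varphi=q\tau\beta\omega t.$$

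We have $(\psi_Jx)_u=\operatorname{Re}((\zeta-\zeta^2)e^{i\omega u})$. This signal has mean zero, and $|\cos|\ge\cos^2$. For either choice of $\rho$, it follows that

$$\tfrac14|\zeta-\zeta^2|\le U\rho\psi_Jx\le|\zeta-\zeta^2|.$$

Choose a universal $c_0>0$ so that $\omega^2t\le c_0$ makes $|\zeta-\zeta^2|$ differ from $|1-e^{i\varphi}|$ by at most $0.05$. Then

$$\begin{aligned}\operatorname{dist}(\varphi,2\pi\mathbb Z)\le0.1&\ \Longrightarrow\ U\rho\psi_Jx\le0.2,\\\operatorname{dist}(\varphi,\pi+2\pi\mathbb Z)\le0.1&\ \Longrightarrow\ U\rho\psi_Jx\ge0.4.\end{aligned}\tag{23}$$

Let $n_0$ be the least multiple of four with $(2\pi/n_0)^2t\le c_0$, so $n_0\le C\sqrt t$. On this cycle, the phase equals $\pi$ at the drift $\beta_*=n_0/(2q\tau t)\le C/\sqrt t$.

**Part (ii).** For $J\ge C$, (22) attains $\beta_*$ at a value $\langle\theta,\xi\rangle=\vartheta_*\le C/\sqrt t\le1$. Put $D=\lfloor\vartheta_*^{-2}\rfloor\ge c2^J$. Take $D$ cycles of length $n_0$, with $\xi=e_1,\dots,e_D$.

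Given labels $b_i\in\{0,1\}$, choose $\theta=\vartheta_*\sum_ib_ie_i$. This vector has norm at most one and produces phase $\pi b_i$ on the $i$th cycle. Now (23) gives the labelling property, and (2) gives the complexity bound.

**Part (iii).** Take $\xi=e_1$ and cycles of lengths $64^in_0$, for $0\le i<D$. As $\vartheta$ ranges over $[0,1]$, the drift covers an interval $[0,\beta_{\max}]$, where $\beta_{\max}>0$ depends only on $k_1,k_2$. Choose the largest $D$ with $64^D\beta_*\le\beta_{\max}$. Then $D\ge J/12-C$.

For labels $b_i\in\{0,1\}$, take $\beta=\beta_*\sum_{k<D}b_k64^k$. The phase on cycle $i$ is $\pi\sum_kb_k64^{k-i}$. Terms with $k>i$ are multiples of $2\pi$, and terms with $k<i$ sum to at most $\pi/63<0.1$. So the phase is within $0.1$ of $\pi b_i$ modulo $2\pi$, and (23) completes the proof. ∎
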